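\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lh}{\lvert\log h\rvert}

\title{Sticky CIR process with potential:\\ order barriers for unadjusted sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shardlow's unadjusted Langevin algorithm (ULA) for the one-dimensional sticky
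Cox--Ingersoll--Ross (CIR) process alternates a gradient step with a draw from the
potential-free resolvent. We determine how far its stationary bias can be reduced in two
classes of samplers, for $\delta\in(1,2)$ and $C^2$ potentials $G$ with $G'$ and $G''$ bounded.
The first class consists of splitting schemes with any fixed number of stages, bounded
transport coefficients $b_j$ and positive diffusion coefficients $a_j$. The coefficients may be
random, with a law that is independent of the step size $h$ and satisfies a moment condition.
For every such scheme, the $h\lh$ term of the bias is that of the ULA multiplied by
$\frac12\E[\sum_j b_j^2+(\sum_j a_j-\sum_j b_j)^2]$, and the remainder is $O(h)$ in total variation.
Thus, if $G'(0)\ne0$, none of these schemes, Strang splitting included, has bias $O(h)$. The best
gain over the ULA, at an equal number of gradient steps per unit time, is exactly a factor of two.
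An explicit change of the stickiness parameter removes the logarithm. In the second class, an
arbitrary Markov kernel precedes the resolvent draw. The least possible bias then has exact order
$h^{1+\delta}$ if $G'(0)<0$. It is zero for small $h$ if $G'(0)\ge0$ and $xG'(x)$ is bounded above.
\end{abstract}

\section{Introduction}

We prove sharp lower bounds on the bias of unadjusted samplers for the sticky CIR process.
Fix $\lambda,\beta,\mu>0$ and $\delta\in(1,2)$. While it is positive, the process obeys
\begin{equation}\label{eq:sde}
 dX_t=\Bigl[\frac{\delta-1}{\beta X_t}-\lambda X_t-G'(X_t)\Bigr]dt+\sqrt{\frac2\beta}\,dW_t .
\end{equation}
It is slowly reflected at the origin, with the stickiness normalised so that the invariant
probability measure is
\begin{equation}\label{eq:pi}
 \pi(dx)=\frac{e^{-\beta G(x)}}{Z}\,m(dx),\qquad
 m(dx)=\frac1\mu\,\delta_0(dx)+\beta x^{\delta-1}e^{-\lambda\beta x^2/2}\,dx .
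\end{equation}
Throughout the paper, we assume
\begin{equation}\label{eq:G}
 G\in C^2([0,\infty)),\qquad \|G'\|_\infty+\|G''\|_\infty<\infty ,
\end{equation}
and we write $\|\nu\|_\TV=\sup_{|\eta|\le1}|\nu(\eta)|$.

\subsection{Motivation}

The measure \eqref{eq:pi} is a spike-and-slab posterior, and its atom is the probability that a
coefficient vanishes. \citet{Sha26} gives an exact sampler for the $G=0$ process at an exponential
time of mean $h$, that is, for its resolvent $R_h$. His ULA precedes each such draw by a clamped
Euler step for $\dot x=-G'(x)$. His Theorem~6.9 states that the stationary law $\pi_h$ satisfies
\begin{equation}\label{eq:shardlow}
 \pi_h=\pi+K_\star\,h\lh\,(\delta_0-\pi)+O(h),\qquad
 K_\star=\tfrac12(\delta-1)\beta\,G'(0)^2\,\pi(\{0\}).
\end{equation}

This algorithm combines an Euler step, an unsymmetric splitting and a random clock, and each
invites an improvement. One could integrate the transport exactly, use Strang splitting with
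fixed times, add stages, or randomise the ordering. For smooth problems, the bias has an
expansion in powers of $h$ \citep{TT90}, and a suitable splitting cancels its first terms
\citep{AVZ15}. Positivity of the coefficients normally becomes an obstruction only beyond order
two \citep{She89,Suz91}.

For \eqref{eq:sde} with $G'(0)\neq0$, the obstruction comes before order one. For every scheme
in Definition~\ref{def:scheme}, we show that \eqref{eq:shardlow} holds with $K_\star$ multiplied
by a strictly positive sum of squares (Theorem~\ref{thm:main}). Minimising this sum shows that
the ULA is within a factor of two of the best such scheme. We then drop all restrictions on the
transport step and keep only the final resolvent draw. A second barrier appears, at the
fractional order $1+\delta\in(2,3)$, but only when the potential pushes away from the origin
(Theorem~\ref{thm:resolvent}).

The closest earlier work is \citet{Sha26}, and we borrow three ideas from it. They are the
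explicit Poisson solution, the Taylor expansion at its cusp that produces a logarithm, and the
use of test functions in the range of $R_h^{-1}$. The last removes the diffusion step from the
analysis when there is a single exponential clock. For other schemes a second logarithmic term
remains, and we compute it by spectral calculus.

For sticky diffusions with regular coefficients, \citet{Shar25} and \citet{JHC26} construct
schemes of weak order one. \citet{NT26} prove weak order one for a Lie splitting built on an
exact sticky Brownian step, and test Strang splitting numerically. These upper bounds rely on
smooth backward solutions, which the singular drift in \eqref{eq:sde} does not provide. Loss of
order in splitting methods is also known for boundary value problems \citep{EO15} and for the
Coulomb potential \citep{BFHJY23}.

\subsection{Outline of the paper}

Section~\ref{sec:background} sets up the Dirichlet form and states the classical results that
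we use. Section~\ref{sec:splitting} defines the splitting schemes and gives the expansion of
their bias (Theorem~\ref{thm:main}), the optimal constant (Corollary~\ref{cor:barrier}) and the
stickiness correction (Corollary~\ref{cor:mu}). Section~\ref{sec:resolvent} treats arbitrary
transport steps. Theorem~\ref{thm:main} is proved in Appendix~\ref{app}.

\section{Background}\label{sec:background}

\subsection{Scale function, speed measure, and Dirichlet form}

Let $m'$ be the density of $m$ on $(0,\infty)$, and set $s'=\beta/m'$ and $s(x)=\int_0^xs'$.
The potential-free process is the diffusion on $[0,\infty)$ with scale function $s$ and speed
measure $m$. Its semigroup $P_t$ preserves bounded continuous functions, and its invariant
probability measure is $\pi_0=m/m([0,\infty))$ \citep[Section~3]{Sha26}. On $(0,\infty)$ its
generator is
\[
 \cL_1f=\frac1\beta f''+\Bigl(\frac{\delta-1}{\beta x}-\lambda x\Bigr)f' .
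\]

Write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$. On this space
$P_t=e^{-tA}$, where $A$ is the non-negative self-adjoint operator of the Dirichlet form
\[
 \cE(f,g)=\frac1\beta\int_0^\infty f'g'\,m'\,dx,\qquad |f|_1=\cE(f,f)^{1/2}.
\]
The form domain $H$ consists of the continuous $f\in L^2(m)$ that are locally absolutely
continuous and have $|f|_1<\infty$; see \citet[Section~2.2.3]{CF12}. The resolvent is
$R_h=(I+hA)^{-1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:holder}
 |f(x)-f(y)|^2\le|s(x)-s(y)|\,|f|_1^2,\qquad f\in H .
\end{equation}
If $F\in C^2([0,\infty))$ and $F,F',F''$ grow at most exponentially, integration by parts gives
\begin{equation}\label{eq:green}
 \cE(F,f)=-\int_0^\infty(\cL_1F)\,f\,m'\,dx,\qquad f\in H,
\end{equation}
because $m'(0+)=0$. If also $F'(0)=0$, then $F$ lies in the domain of $A$ and
$AF=-\mathbf 1_{(0,\infty)}\cL_1F$.

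Let $w=e^{-\beta G}/Z$ and $\rho=wm'$, so that $\rho$ is the interior Lebesgue density of $\pi$.
Define the transport operator $Bf=-\mathbf 1_{(0,\infty)}G'f'$. For a potential $U$, set
$\Xi_U(0)=0$ and
\begin{equation}\label{eq:Xi}
 \Xi_U(x)=U''(x)-\beta U'(x)^2+\Bigl(\frac{\delta-1}{x}-\lambda\beta x\Bigr)U'(x),\qquad x>0 .
\end{equation}
Since $w'=-\beta G'w$ and $\cL_1w=-\Xi_Gw$ on $(0,\infty)$,
\begin{equation}\label{eq:balance}
 \ip w{Bf}=\cE(w,f)=\int f\,\Xi_G\,d\pi,\qquad f\in H .
\end{equation}

\begin{lemma}[compact embedding]\label{lem:compact}
The embedding $H\subset L^2(m)$ is compact.
\end{lemma}
\begin{proof}
As $(xm')'=(\delta-\lambda\beta x^2)m'$, integration by parts gives
$\int_0^R(\lambda\beta x^2-\delta)f^2m'\le2\int_0^Rxff'm'$ for all $R$.
Hence $\int x^2f^2\,dm\le C(\|f\|^2+|f|_1^2)$, which controls the tails. On compact intervals,
apply \eqref{eq:holder} and the Arzel\`a--Ascoli theorem.
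\end{proof}

Thus $A$ has discrete spectrum, and its kernel consists of the constants. Let $H^{-1}$ be the
space of linear functionals $\sigma$ on $H$ with $|\sigma|_{-1}=\sup_{|f|_1\le1}|\sigma(f)|<\infty$.
For example, $Aw=\cE(w,\cdot)\in H^{-1}$. Functions of $A$ act on $H^{-1}$ through the
non-constant eigenfunctions, and
\begin{equation}\label{eq:smoothing}
 \|\psi(hA)\sigma\|\le h^{-1/2}\,\sup_{z>0}\bigl(z^{1/2}|\psi(z)|\bigr)\,|\sigma|_{-1}.
\end{equation}
By \eqref{eq:holder}, a compactly supported signed measure $\xi$ of total mass zero belongs to
$H^{-1}$. Testing against bounded continuous functions shows that $\xi P_t$ has $m$-density
$e^{-tA}\xi$ for $t>0$.

We fix a smooth cutoff $\chi\colon[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,\frac12]$ and $\chi=1$
on $[1,\infty)$.

\subsection{Three classical results}

\begin{description}
\item[\normalfont\itshape Hitting times] \citep{GY03}. A Bessel process of dimension
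$\delta\in(0,2)$ started at $x$ reaches zero at a time distributed as $x^2/(2\Gamma)$, where
$\Gamma\sim\operatorname{Gamma}(1-\delta/2,1)$.

\item[\normalfont\itshape Lorden's inequality] \citep{Lor70}. Let $S_n$ be a random walk from
$0$ whose increments are copies of a positive variable $a$ with mean one. Then
$\mathcal N(r)=\sum_{n\ge0}\PP(S_n\le r)$ satisfies $r\le\mathcal N(r)\le r+\E a^2$ for $r\ge0$.

\item[\normalfont\itshape Stein's multiplier theorem] \citep[Chapter~IV]{Ste70}. Let $e^{-tA}$
be a conservative symmetric Markov semigroup, and let $k(z)=z\int_0^\infty e^{-rz}M(r)\,dr$ with
$M$ bounded. Then $\|k(A)\|_{L^p\to L^p}\le C_p\|M\|_\infty$ for $1<p<\infty$, where $C_p$
depends only on $p$.
\end{description}

\section{Splitting samplers with mixed times}\label{sec:splitting}

We allow any fixed number of stages, transport coefficients of either sign, and dependence
between the coefficients within a step.

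\begin{definition}[splitting scheme]\label{def:scheme}
Fix $J\ge1$, $L\ge1$ and a random vector $\omega=(a_1,b_1,\dots,a_J,b_J)$ whose law does not
depend on $h$. The $a_j$ are positive, and the $b_j$ are real and bounded. With
$\bar a=\sum_ja_j$ and $\bar b=\sum_jb_j$, we require
\begin{equation}\label{eq:coeff}
 \E\bar a=\E\bar b=1,\qquad \E\prod_{j=1}^J\bigl(a_j^3+a_j^{-1/2}\bigr)<\infty .
\end{equation}
For each $h$, the transport maps $\phi_j\colon[0,\infty)\to[0,\infty)$ are jointly measurable in
$(x,\omega)$ and satisfy
\begin{equation}\label{eq:kick}
 \phi_j(0)=0,\qquad |\phi_j(x)-x|\le Lh,\qquad
 |\phi_j(x)-x+b_jhG'(x)|\le Lh^2\ \text{ for }x\ge Lh .
\end{equation}
One step draws a fresh $\omega$. Then, for $j=1,\dots,J$, it applies $\phi_j$ and runs the
potential-free process for time $a_jh$. With $T_jf=f\circ\phi_j$, the transition kernel is
\[
 K_h=\E\bigl[T_1P_{a_1h}\cdots T_JP_{a_Jh}\bigr].
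\]
\end{definition}

Condition \eqref{eq:kick} holds for the exact flow of $\dot x=-G'(x)$ stopped at the origin. It
also holds for an Euler step that fixes the origin and clamps or reflects any overshoot. A scheme
that starts with diffusion has $b_1=0$ and $\phi_1(x)=x$. The moment condition holds for
deterministic times and for independent exponential times.

\subsection{Sharp bias rate}

\begin{theorem}[bias of a splitting scheme]\label{thm:main}
Assume \eqref{eq:G}, and let $K_h$ be as in Definition~\ref{def:scheme}. There are $C,h_0>0$ such
that, for $h\le h_0$, the kernel $K_h$ has a unique invariant probability measure $\pi_h$, and
\begin{equation}\label{eq:main}
 \bigl\|\pi_h-\pi-\kappa\,K_\star\,h\lh\,(\delta_0-\pi)\bigr\|_\TV\le Ch .
\end{equation}
Here $K_\star$ is given by \eqref{eq:shardlow} and
\begin{equation}\label{eq:kappa}
 \kappa=\frac12\,\E\Bigl[\sum_{j=1}^Jb_j^2+(\bar a-\bar b)^2\Bigr].
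\end{equation}
The constants $C,h_0$ can be chosen uniformly for $\mu$ in a compact subset of $(0,\infty)$.
\end{theorem}

Appendix~\ref{app} contains the proof. Table~\ref{tab} lists some values of $\kappa$. Its second
row needs only the resolvent sampler of \citet{Sha26}.

\begin{table}[ht]
\centering
\begin{tabular}{lllc}
\toprule
Scheme & $(b_j)$ & $(a_j)$ & $\kappa$\\
\midrule
ULA & $1$ & $\operatorname{Exp}(1)$ & $1$\\
Transport, then $k$ draws from $R_{h/k}$ & $1$ & $\operatorname{Gamma}(k,1)/k$ & $\frac12+\frac1{2k}$\\
Lie splitting with fixed times & $1$ & $1$ & $\frac12$\\
Strang splitting & $(0,1)$ & $(\frac12,\frac12)$ & $\frac12$\\
Transport at a uniform time $\tau$ & $(0,1)$ & $(\tau,1-\tau)$ & $\frac12$\\
\bottomrule
\end{tabular}
\caption{The factor $\kappa$ for schemes with one gradient stage per step.}\label{tab}
\end{table}

Subdividing a step lowers $\kappa$ at a proportional cost, so schemes should be compared at equal
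work. Let $n=\E\,\#\{j:b_j\ne0\}$. Then $N=n/h$ is the mean number of gradient stages per unit
of simulated time.

\begin{corollary}[order barrier and optimal constant]\label{cor:barrier}
Assume \eqref{eq:G} and $G'(0)\ne0$. Every scheme in Definition~\ref{def:scheme} satisfies
\begin{equation}\label{eq:barrier}
 \lim_{h\to0}\frac{N}{\log N}\,\|\pi_h-\pi\|_\TV\ \ge\ K_\star\bigl(1-\pi(\{0\})\bigr)>0 .
\end{equation}
Equality holds if and only if, almost surely, $\bar a=\bar b$ and every non-zero $b_j$ equals
$1/n$. For the ULA, the limit is twice the lower bound.
\end{corollary}
\begin{proof}
As $\|\delta_0-\pi\|_\TV=2(1-\pi(\{0\}))$, the limit equals $2n\kappa K_\star(1-\pi(\{0\}))$.
Using $\E\bar b=1$,
\[
 2\kappa=\frac1n+\E\sum_{j:\,b_j\ne0}\Bigl(b_j-\frac1n\Bigr)^2+\E(\bar a-\bar b)^2 .
\]
The ULA has $n=\kappa=1$.
\end{proof}

\begin{remark}[the two squares]
Informally, the logarithm counts the length scales between $h$ and $1$, and half of them lie below
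the diffusive scale $\sqrt h$. There, each diffusion stage restores equilibrium with the atom, so
the errors of successive transport stages add up and cannot cancel. This gives
$\frac12\E\sum_jb_j^2$. Above $\sqrt h$, the stages combine as they do for a smooth problem, and
only the mismatch $\bar a-\bar b$ between the two clocks is left.
\end{remark}

\begin{remark}[schemes that end with transport]
Suppose that each step ends with an additional non-random transport $T_0$, as in the other form of
Strang splitting, and that the total transport coefficient has mean one. Move $T_0$ to the start
and merge it with $T_1$. This gives a scheme of Definition~\ref{def:scheme}, with a larger $L$.
If its invariant law is $\pi_h'$, then $\pi_h=\pi_h'T_0$, and
\[
 0\le\pi_h(\{0\})-\pi_h'(\{0\})\le\pi_h'((0,Lh])=O(h)
\]
by \eqref{eq:main}. The expansion of the atom is therefore that of the merged scheme. Since
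$\|\pi_h-\pi\|_\TV\ge2|\pi_h(\{0\})-\pi(\{0\})|$, the bound \eqref{eq:barrier} persists with
$\liminf$ in place of $\lim$.
\end{remark}

\begin{remark}[relation to the ULA expansion]
Our proof assumes neither \eqref{eq:shardlow} nor the estimates behind it. In particular, we
avoid Lemma~A.3 of \citet{Sha26}, which bounds $\sup_xR_h(x,(0,\epsilon])$ by $C\epsilon^\delta$
for $\epsilon\le2\sqrt h$. That bound is too strong: by Brownian scaling,
$R_h(\sqrt h,(0,2\sqrt h])$ stays bounded away from zero. Theorem~\ref{thm:main} confirms
\eqref{eq:shardlow} for every clamp that satisfies \eqref{eq:kick}.
\end{remark}

\subsection{Correcting the stickiness}

The barrier depends on running the diffusion stages with the true value of $\mu$. A change in
$\mu$ moves $\pi$ in the direction $\delta_0-\pi$, so it can absorb the leading error. The required
change involves $G$ only through $G'(0)$.

\begin{corollary}[removal of the logarithm]\label{cor:mu}
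Assume \eqref{eq:G}. Run a scheme of Definition~\ref{def:scheme} with $\mu$ replaced in the
diffusion stages by
\[
 \mu_h=\mu\exp\bigl(\tfrac12\kappa(\delta-1)\beta\,G'(0)^2\,h\lh\bigr).
\]
Its invariant law is within $O(h)$ of $\pi$ in total variation.
\end{corollary}
\begin{proof}
Put $\epsilon=\log(\mu_h/\mu)$, so that $\epsilon\,\pi(\{0\})=\kappa K_\star h\lh$. The measure
\eqref{eq:pi} with parameter $\mu_h$ equals $\pi-\epsilon\,\pi(\{0\})(\delta_0-\pi)+O(\epsilon^2)$.
Apply Theorem~\ref{thm:main} with parameter $\mu_h$, using its uniformity. The logarithmic terms
cancel up to $O(h^2\lh^2)$.
\end{proof}

\section{Resolvent samplers with arbitrary transport}\label{sec:resolvent}

We now replace the Euler step of the ULA by any Markov kernel $Q$ on $[0,\infty)$. It may depend
on $h$ and on the whole of $G$, and it need not be local or hold the atom. Define
\[
 d(h)=\inf\bigl\{\|\pi_h-\pi\|_\TV:\ \pi_h\text{ is a probability measure with }
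 \pi_hQR_h=\pi_h\text{ for some }Q\bigr\}.
\]
Upper bounds come from a backward Euler step for $\dot x=-U'(x)$, taken in the coordinate given
by the distribution function of the target.

\begin{lemma}[exact transport]\label{lem:exact}
Let $U$ satisfy \eqref{eq:G}, and suppose that $1+h\Xi_U>0$ on $(0,\infty)$. Let
$\pi^U\propto e^{-\beta U}m$ be the corresponding probability measure, with interior density
$\rho_U$. For each $x>0$, the equation
\begin{equation}\label{eq:implicit}
 \int_y^x\rho_U(t)\,dt=h\,U'(y)\,\rho_U(y)
\end{equation}
has a unique solution $y=\phi(x)>0$. With $\phi(0)=0$, the map $\phi$ is an increasing
homeomorphism of $[0,\infty)$, and $\pi^U$ is invariant for the kernel $R_h(\phi(x),\cdot)$.
\end{lemma}
\begin{proof}
Let $F(y)=\pi^U([0,y])$ and $F_h=F+hU'\rho_U$. Then $F_h'=(1+h\Xi_U)\rho_U>0$, while
$F_h(0)=F(0)$ and $F_h(\infty)=1$. Equation \eqref{eq:implicit} reads $F_h(y)=F(x)$. So
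$\phi=F_h^{-1}\circ F$ is the monotone rearrangement of $\pi^U$ onto $\nu=(1+h\Xi_U)\pi^U$.
Let $w_U=d\pi^U/dm$. For bounded continuous $f$, identity \eqref{eq:balance} for the potential $U$ gives
\[
 \nu(R_hf)=\ip{w_U}{R_hf}+h\,\cE(w_U,R_hf)=\ip{w_U}f=\pi^U(f).\qedhere
\]
\end{proof}

The normalising constant cancels from \eqref{eq:implicit}, and the equation uses $U$ only between
$x$ and $y$. If $G'(0)<0$, the hypothesis fails for $U=G$ on a layer of width of order $h$. No
choice of $Q$ avoids the resulting error.

\begin{theorem}[least bias after a resolvent draw]\label{thm:resolvent}
Assume \eqref{eq:G}. There are $c,C>0$ such that the following hold for all small $h$.
\begin{enumerate}
\item[\textup{(i)}] If $G'(0)<0$, then $c\,h^{1+\delta}\le d(h)\le C\,h^{1+\delta}$.
\item[\textup{(ii)}] If $G'(0)\ge0$, then $d(h)\le e^{-c/h^2}$. If also $\sup_xxG'(x)<\infty$,
then $d(h)=0$.
\end{enumerate}
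Each upper bound, including zero, is achieved by a deterministic map of the form
\eqref{eq:implicit}.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Suppose $G'(0)<0$, and put $x_0=(\delta-1)|G'(0)|/2$. By \eqref{eq:Xi},
$1+h\Xi_G\le-\frac12$ on $(0,x_0h]$ for small $h$. Fix a non-zero, non-negative
$\Psi\in C_c^\infty((0,x_0))$, and set
\[
 \varphi(x)=\Psi(x/h),\qquad f=(I+hA)\varphi .
\]
Then $f$ is continuous, $\|f\|_\infty\le C/h$ and $R_hf=\varphi\ge0$. Any invariant law of $QR_h$
therefore has $\pi_h(f)=\pi_h(Q\varphi)\ge0$. On the other hand, \eqref{eq:balance} gives
\[
 \pi(f)=\int\varphi\,(1+h\Xi_G)\,d\pi\le-\tfrac12\pi(\varphi)\le-ch^\delta .
\]
Dividing by $\|f\|_\infty$ yields $\|\pi_h-\pi\|_\TV\ge ch^{1+\delta}$.

\emph{Zero bias.} If $G'(0)\ge0$, then $G'(x)/x\ge-\|G''\|_\infty$. If $xG'(x)$ is also bounded
above, then $\Xi_G$ is bounded below. Lemma~\ref{lem:exact} applies with $U=G$ for small $h$.

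\emph{Remaining upper bounds.} Let $M\ge1$ and $h\le1/M$. In case (ii), take $G_1=G$. In case (i), take
\[
 G_1(x)=G(0)+\chi\bigl(x/(Mh)\bigr)\bigl(G(x)-G(0)\bigr).
\]
Define $U$ by $U(0)=G(0)$ and $U'(x)=(1-\chi(Mhx))\,G_1'(x)$. In both cases,
\[
 |U'|\le C,\qquad |U''(x)|+x|U'(x)|\le\frac C{Mh},\qquad \frac{U'(x)}x\ge-\frac C{Mh},
\]
with $C$ independent of $M$ and $h$. Thus $h\Xi_U\ge-C'/M$, with $C'$ also independent of $M$ and
$h$. Fix $M>C'$. Lemma~\ref{lem:exact} then gives $d(h)\le\|\pi^U-\pi\|_\TV$.

We have $U=G_1$ on $[0,1/(2Mh)]$, and the rest of the half-line has mass at most $e^{-c/h^2}$
under both $e^{-\beta U}m$ and $e^{-\beta G_1}m$. This proves (ii). In case (i), $G_1-G$ is
$O(h)$ and vanishes outside the open interval $(0,Mh)$, which has $m$-measure $O(h^\delta)$.
Hence $\|\pi^U-\pi\|_\TV\le Ch^{1+\delta}$.
\end{proof}

\section{Conclusion}

When $G'(0)\ne0$, the rate $h\lh$ is shared by all the splitting schemes of
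Definition~\ref{def:scheme}. Replacing the exponential clock of the ULA by a fixed time halves the
leading error, and no scheme in the class does better per gradient stage. A higher order requires
a change that accounts for the boundary, such as the stickiness $\mu_h$ or the map
\eqref{eq:implicit}. If the sampler still ends with a draw from $R_h$, the sign of $G'(0)$ decides
whether an algebraic barrier remains.

These results concern the stationary bias in one dimension. They do not cover coefficient laws
that vary with $h$, and they do not account for the cost of the diffusion draws or of solving
\eqref{eq:implicit}.

\appendix
\section{Technical lemmas and proof of the bias expansion}\label{app}

Throughout, $h$ is small, and $C$ is independent of $h$, $\omega$ and the test function. All
constants are locally uniform in $\mu$. We enlarge $L$ so that $|b_j|\,\|G'\|_\infty\le L$.

\subsection{Moment bound and truncation}

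A shift by $h$ is not bounded on $L^2(m)$, because $m$ has a Gaussian tail. We therefore switch
off the transport far from the origin. Let $\tilde K_h$ be the kernel obtained by redefining
$\phi_j(x)=x$ for $x>1/h$.

\begin{lemma}[truncation]\label{lem:trunc}
The kernels $K_h$ and $\tilde K_h$ have unique invariant probability measures $\pi_h$ and
$\tilde\pi_h$, and $\|\pi_h-\tilde\pi_h\|_\TV\le Ch$.
\end{lemma}
\begin{proof}
Let $K$ denote either kernel.

\emph{Drift.} For $r\ge1$, let $V_r(x)=\cosh(rx)$ and $\gamma=rLJ+2$. On $(0,\infty)$,
\[
 \cL_1V_r\le\bigl(\delta r^2/\beta-\lambda rx\tanh(rx)\bigr)V_r .
\]
Hence $-AV_r\le-\gamma V_r+C_r$ on $[0,\infty)$, and so $P_tV_r\le e^{-\gamma t}V_r+C_rt$. Also
$T_jV_r\le e^{rLh}V_r$ and $\E e^{-\gamma\bar ah}=1-\gamma h+o(h)$. For $h$ small in terms of $r$,
and with a larger $C_r$, we obtain
\begin{equation}\label{eq:drift}
 KV_r\le(1-h)V_r+C_rh .
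\end{equation}

\emph{Reaching the atom.} Until it hits zero, the potential-free process is $e^{-\lambda t}$
times a Bessel process of dimension $\delta$, evaluated at time
$(e^{2\lambda t}-1)/(\lambda\beta)\ge2t/\beta$. The spectral theorem gives
$P_t(0,\{0\})=\mu\ip{\mathbf 1_{\{0\}}}{P_t\mathbf 1_{\{0\}}}\ge\pi_0(\{0\})$ for all $t$. Choose
$a_*>0$ with $\PP(a_1\ge a_*)>0$. By the strong Markov property and $\phi_j(0)=0$,
\[
 K(x,\{0\})\ge\PP(a_1\ge a_*)\,\pi_0(\{0\})^J\,
 \PP\Bigl(\Gamma\ge\frac{\beta(x+Lh)^2}{4a_*h}\Bigr).
\]
Fix $M$ with $V_1(M)=C_1+1$. There is then $c_0>0$ such that $K(x,\{0\})\ge e^{-c_0/h}$ for
$x\le M$. By this bound and \eqref{eq:drift}, the function
$\mathcal V=(V_1+e^{c_0/h})\mathbf 1_{(0,\infty)}$ satisfies
\[
 K\mathcal V\le\mathcal V-h+(C_1h-1)\mathbf 1_{(0,M]}\le\mathcal V-h\quad\text{on }(0,\infty).
\]
So $\tau=\inf\{i\ge1:X_i=0\}$ has $\E_x\tau\le\mathcal V(x)/h$ for $x>0$, and $\E_0\tau<\infty$.
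The chain therefore has a unique invariant law, the normalised occupation measure of an excursion
from $0$. By \eqref{eq:drift}, the integral of $V_r$ under this law is at most $C_r$. For these
two facts, see \citet[Chapters~10 and~14]{MT93}.

\emph{Comparison.} For $|\eta|\le1$, let
$f(x)=\E_x\sum_{i<\tau}(\eta(X_i)-\tilde\pi_h(\eta))$, computed for the chain $\tilde K_h$. Then
$f(0)=0$, $|f|\le2\mathcal V/h$ and $(I-\tilde K_h)f=\eta-\tilde\pi_h(\eta)$. Hence
\[
 \pi_h(\eta)-\tilde\pi_h(\eta)=\pi_h(K_hf-\tilde K_hf).
\]
Couple one step of the two chains from $\pi_h$. They agree unless the position before some
transport stage exceeds $1/h$, and the moment bounds give this event probability at most
$C_re^{-r/h}$. By Cauchy--Schwarz and $V_1^2\le V_2$, the right-hand side is at most
$C_rh^{-1}e^{c_0/h}e^{-r/(2h)}$ in modulus. Take $r=2c_0+2$.
\end{proof}

From now on, $\phi_j$ and $T_j$ denote the truncated maps and operators. We set
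\[
 D_j=T_j-I-b_jhB ,
\]
and note that $D_jf(0)=0$.

\subsection{Consistency of the transport step}

\begin{lemma}[transport estimates]\label{lem:kick}
For $f\in H$,
\[
 \|(T_j-I)f\|\le Ch\,|f|_1,\qquad |\ip w{D_jf}|\le Ch^{1+\delta/2}\,|f|_1 .
\]
\end{lemma}
\begin{proof}
If $2Lh\le x\le2/h$ and $|x-y|\le Lh$, then $m'(x)/m'(y)$ and $\rho(x)/\rho(y)$ are bounded above
and below.

For $2Lh<x\le1/h$, we have $|T_jf(x)-f(x)|^2\le Lh\int_{|y-x|\le Lh}f'(y)^2\,dy$. By Fubini's
theorem, this integrates against $m$ to at most $Ch^2|f|_1^2$. For $0<x\le2Lh$, \eqref{eq:holder}
gives $|T_jf(x)-f(x)|^2\le Ch^{2-\delta}|f|_1^2$, and $m((0,2Lh])\le Ch^\delta$. This proves the
first bound.

For the second, Fubini's theorem gives $\ip w{D_jf}=\int_0^\infty f'\Delta\,dy$, where
\[
 \Delta(y)=\mathcal J(y)+b_jhG'(y)\rho(y),\qquad
 \mathcal J(y)=\pi(\{x:\phi_j(x)>y\})-\pi((y,\infty)).
\]
Only points $x>0$ with $|x-y|\le Lh$ contribute to $\mathcal J(y)$. Hence
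$|\Delta(y)|\le Ch^\delta$ for $y\le3Lh$.

For $3Lh<y\le1/(2h)$, these points satisfy $\phi_j(x)=x-b_jhG'(y)+O(h^2)$. Therefore
\[
 \mathcal J(y)=-\int_y^{y+b_jhG'(y)}\rho(x)\,dx+O(h^2\rho(y)).
\]
As $|\rho'(y)|\le C(y+y^{-1})\rho(y)$, it follows that $|\Delta(y)|\le Ch^2(y+y^{-1})\rho(y)$. The
same bound holds for $y>1/(2h)$, because $|\Delta(y)|\le Ch\rho(y)$ there. Thus
\[
 \int_0^\infty\Delta^2s'\,dy\le Ch^{2\delta}h^{2-\delta}
 +Ch^4\int_{3Lh}^\infty(y+y^{-1})^2w^2m'\,dy\le Ch^{2+\delta}.
\]
Since $|f|_1^2=\int_0^\infty f'^2/s'\,dy$, Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{The two logarithmic terms}

Fix a measurable $\eta$ with $|\eta|\le1$, and let $\hat\eta=\eta-\pi(\eta)$. As in
\citet{Sha26}, we use the Poisson solution
\[
 g(x)=\int_0^x\frac{\beta\,\Phi(y)}{\rho(y)}\,dy,\qquad \Phi(y)=\int_{(y,\infty)}\hat\eta\,d\pi .
\]

\begin{lemma}[Poisson solution and transport error]\label{lem:poisson}
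The function $g$ lies in $H$, and
\begin{equation}\label{eq:poisson}
 \cE(v,g)-\ip v{Bg}=\ip v{\hat\eta},\qquad v\in H .
\end{equation}
With $c_\eta=\hat\eta(0)/\mu$, for almost every $x\in(0,2]$,
\begin{equation}\label{eq:cusp}
 g'(x)=-c_\eta x^{1-\delta}+O(x^{2-\delta}),\qquad
 g''(x)=(\delta-1)c_\eta x^{-\delta}+O(x^{1-\delta}).
\end{equation}
For almost every $x\ge1$, $|g'(x)|\le C/x$ and $|g''(x)|\le C$. Finally,
\begin{equation}\label{eq:Dg}
 \|D_jg\|\le Ch^{2-\delta/2},\qquad
 \ip w{D_jg}=b_j^2K_\star\hat\eta(0)\,h^2\lh+O(h^2).
\end{equation}
\end{lemma}
\begin{proof}
Near zero, $\Phi(x)=-c_\eta w(0)+O(x^\delta)$ because $\pi(\hat\eta)=0$, and
$\rho(x)=\beta w(0)x^{\delta-1}(1+O(x))$. For large $x$, $\rho'/\rho\le-\lambda\beta x/2$, so
$|\Phi(x)|\le C\rho(x)/x$. These facts and $g''=-\beta\hat\eta-(\rho'/\rho)g'$ give the derivative
bounds, and hence $g\in H$.

The left-hand side of \eqref{eq:poisson} equals $\int_0^\infty(v/w)'\,\Phi\,dx$. Integration by
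parts turns this into $v(0)c_\eta+\int_0^\infty v\hat\eta\,m'\,dx=\ip v{\hat\eta}$. The boundary
term at infinity vanishes by \eqref{eq:holder}.

For $0<x\le2Lh$, we have $|D_jg(x)|\le C(h^{2-\delta}+hx^{1-\delta})\le Chx^{1-\delta}$. For
$2Lh<x\le1/h$, Taylor's formula gives
\[
 D_jg(x)=g'(x)\bigl(\phi_j(x)-x+b_jhG'(x)\bigr)+\int_x^{\phi_j(x)}(\phi_j(x)-y)\,g''(y)\,dy .
\]
This is $O(h^2)$ for $x>1$. On $(2Lh,1]$, by \eqref{eq:kick} and \eqref{eq:cusp}, it equals
\[
 \tfrac12b_j^2h^2G'(0)^2(\delta-1)c_\eta\,x^{-\delta}+O\bigl(h^3x^{-1-\delta}+h^2x^{1-\delta}\bigr).
\]
For $x>1/h$, $D_jg(x)=b_jhG'(x)g'(x)=O(h^2)$. Squaring these bounds and integrating against $m$
proves the first part of \eqref{eq:Dg}. Integrating them against $\rho$, and using
$w(0)/\mu=\pi(\{0\})$, proves the second.
\end{proof}

The second logarithm comes from the variation of the density within a step. It depends on the
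relevant spectral multiplier only through its slope at zero.

\begin{lemma}[spectral logarithm]\label{lem:spectral}
Let $\theta$ be a real function with $|\theta(z)|\le\min(z,z^{1/2})$ for $z\ge0$. Then
\begin{equation}\label{eq:thetaw}
 \|\theta(hA)w\|\le Ch^{\delta/2}.
\end{equation}
If also $|\theta(z)-\vartheta z|\le z^{3/2}$ for all $z\ge0$ and some $\vartheta\in\mathbb R$, then
\begin{equation}\label{eq:speclog}
 \ip{Bg}{\theta(hA)w}=\vartheta\,K_\star\hat\eta(0)\,h\lh+O(h).
\end{equation}
\end{lemma}
\begin{proof}
Put $\epsilon=\sqrt h$. Split $w=w_0+w_1$ and $Bg=q_0+q_1$, where
\[
 w_1(x)=w(0)+\chi(x/\epsilon)\bigl(w(x)-w(0)\bigr),\qquad q_1(x)=\chi(x/\epsilon)\,Bg(x).
\]
The function $w_1$ lies in the domain of $A$. Moreover $Aw_1$ vanishes on $[0,\epsilon/2]$, is
$O(1/\epsilon)$ on $[\epsilon/2,\epsilon]$, and equals $\Xi_Gw$ beyond $\epsilon$. With
\eqref{eq:cusp}, direct integration gives
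\[
 |w_0|_1\le C\epsilon^{\delta/2},\quad \|Aw_1\|\le C\epsilon^{\delta/2-1},\quad
 \|q_0\|\le C\epsilon^{1-\delta/2},\quad |q_1|_1\le C\epsilon^{-\delta/2}.
\]
Hence $\|\theta(hA)w\|\le h^{1/2}|w_0|_1+h\|Aw_1\|\le Ch^{(2+\delta)/4}$. This implies
\eqref{eq:thetaw}, as $\delta<2$.

The spectral theorem also gives
\begin{align*}
 |\ip{q_0}{\theta(hA)w_0}|&\le h^{1/2}\|q_0\|\,|w_0|_1, &
 |\ip{q_0}{\theta(hA)w_1}|&\le h\,\|q_0\|\,\|Aw_1\|,\\
 |\ip{q_1}{\theta(hA)w_0}|&\le h\,|q_1|_1\,|w_0|_1, &
 |\ip{q_1}{(\theta(hA)-\vartheta hA)w_1}|&\le h^{3/2}|q_1|_1\,\|Aw_1\|.
\end{align*}
All four bounds are $O(h)$. What remains is $\vartheta h\ip{q_1}{Aw_1}$, and the hypotheses force
$|\vartheta|\le1$. On $[\epsilon,1]$,
\[
 q_1\,(Aw_1)\,m'=G'(0)c_\eta x^{1-\delta}\cdot\frac{(\delta-1)G'(0)w(0)}x\cdot\beta x^{\delta-1}+O(1)
 =\frac{2K_\star\hat\eta(0)}x+O(1).
\]
The rest of the half-line contributes $O(1)$ to the integral. Since
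$\int_\epsilon^1dx/x=\frac12\lh$, we obtain \eqref{eq:speclog}.
\end{proof}

\subsection{The stationary density}

Start a step of $\tilde K_h$ from $\tilde\pi_h$. Conditionally on $\omega$, let $\nu_j$ be the law
just before the $j$th transport, and let $\xi_j=\nu_jT_j-\nu_j$. Then $\nu_1=\tilde\pi_h$ and
$\nu_{j+1}=(\nu_j+\xi_j)P_{a_jh}$. Put
\[
 t_j=a_j+\dots+a_J,\qquad \zeta(z)=\E e^{-\bar az},\qquad S=\E P_{\bar ah}.
\]
Stationarity, $\nu_1=\E\nu_{J+1}$, becomes
\begin{equation}\label{eq:stationary}
 \nu_1(I-S)=\E\sum_j\xi_jP_{t_jh}.
\end{equation}

\begin{lemma}[square-integrable densities]
Each $\nu_j$ has an $m$-density $u_j\in L^2(m)$.
\end{lemma}
\begin{proof}
The measure $\xi_j$ has mass zero, total variation at most $2$ and support in $[0,2/h]$. So
$|\xi_j|_{-1}$ is bounded uniformly in $\omega$ for fixed $h$. By \eqref{eq:smoothing} and
\eqref{eq:coeff}, the right-hand side of \eqref{eq:stationary} has a mean-zero density
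$f\in L^2(m)$. As $A$ has a spectral gap, $f_1=(I-\zeta(hA))^{-1}f$ exists in $L^2(m)$.

The signed measure $\nu_1-f_1m$ is then $S$-invariant. Subtract a multiple of $m$ to make its mass
zero. Its positive and negative parts are invariant, mutually singular and of equal mass. Every
non-zero finite invariant measure charges the origin, since $S(x,\{0\})>0$ for all $x$, so both
parts vanish. This proves the claim for $j=1$. The recursion and \eqref{eq:smoothing} give it for
all $j$.
\end{proof}

Let $e_j=u_j-w$, and note that $e_1$ is not random. Put $\ell_j=a_j^3+a_j^{-1/2}$ and
$\Lambda=\ell_1\cdots\ell_J$. Then $\ell_j\ge\max(1,a_j,a_j^{-1/2})$ and $\E\Lambda<\infty$. For
$z>0$, define
\begin{gather*}
 k_j(z)=\frac{e^{-t_jz}}{1-\zeta(z)}-\frac1z,\qquad \psi_j(z)=e^{-a_jz}(1+b_jz)-1,\\
 \theta_1(z)=z\,\E\sum_jb_jk_j(z),\qquad \theta_{j+1}(z)=e^{-a_jz}\theta_j(z)+\psi_j(z),
\end{gather*}
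and set $\theta_j(0)=\psi_j(0)=0$.

\begin{lemma}[the multipliers]\label{lem:mult}
The following hold.
\begin{enumerate}
\item[\textup{(i)}] For $z>0$, $z^{1/2}|k_j(z)|\le C\ell_j\cdots\ell_J$. Also
$|\psi_j(z)|\le C\ell_j\min(z,z^{1/2})$ and $|\theta_j(z)|\le C\Lambda\min(z,z^{1/2})$.
\item[\textup{(ii)}] $\|\theta_1(hA)w\|_{L^1(m)}\le Ch$.
\item[\textup{(iii)}] The function $\Theta=\E\sum_jb_j\theta_j$ satisfies
$|\Theta(z)-\vartheta z|\le Cz^{3/2}$ for $z\ge0$, where
\[
 \vartheta=\tfrac12\E(\bar a-\bar b)^2-\tfrac12\E\sum_jb_j^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\mathcal N$ be the renewal function of $\bar a$, extended by zero to negative arguments.
Summing the geometric series for $1/(1-\zeta)$ and using Lorden's inequality,
\begin{equation}\label{eq:laplace}
 k_j(z)=z\int_0^\infty e^{-rz}\bigl(\mathcal N(r-t_j)-r\bigr)dr,\qquad
 |\mathcal N(r-t_j)-r|\le t_j+\E\bar a^2 .
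\end{equation}
So $|k_j|\le t_j+C$. For $z\ge1$, we have $1-\zeta(z)\ge1-\zeta(1)>0$, and hence
$z^{1/2}|k_j(z)|\le1+Ct_j^{-1/2}$. These two estimates give the bounds on $k_j$ and $\theta_1$.
The bound on $\psi_j$ follows from $1-e^{-az}\le\min(az,(az)^{1/2})$ and
$ze^{-az}\le\min(z,(z/a)^{1/2})$. The recursion then bounds $\theta_j$.

(ii) Fix $p\in(1,\delta)$. Since $\Xi_G=O(1/x)$ near zero, $\Xi_Gw\in L^p(m)$. By
\eqref{eq:balance}, $AP_tw=P_t(\Xi_Gw)$ for $t>0$. Let $k=\E\sum_jb_jk_j$. By \eqref{eq:laplace},
Stein's theorem applies to $k$ and the generator $hA$, and it gives
\[
 \|P_t\theta_1(hA)w\|_{L^p}=h\,\|k(hA)P_t(\Xi_Gw)\|_{L^p}\le Ch .
\]
Let $t\downarrow0$, and recall that $m$ is finite.

(iii) As $\E\bar a^3<\infty$, we have $k_j(z)=\frac12\E\bar a^2-t_j+O((1+t_j^2)z)$ for $z\le1$.
Hence $\theta_j(z)=\vartheta_jz+O((1+\bar a^2)z^2)$ there, with
\[
 \vartheta_j=\tfrac12\E\bar a^2-\E\sum_ib_it_i+\sum_{i<j}(b_i-a_i).
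\]
Using $\E\bar b=1$ and $t_j+\sum_{i<j}a_i=\bar a$, we find
\[
 \E\sum_jb_j\vartheta_j=\tfrac12\E\bar a^2-\E[\bar a\bar b]+\E\sum_{i<j}b_ib_j=\vartheta .
\]
This proves the estimate for $z\le1$. For $z\ge1$, it follows from (i).
\end{proof}

We next split $e_j$ into a part $v$ common to all stages, the explicit term $\theta_j(hA)w$, and a
small remainder. Set
\[
 Y=\|e_1\|+h^{\delta/2}<\infty .
\]

\begin{lemma}[decomposition and stationarity identity]\label{lem:decomp}
There is a non-random $v\in H$, with $\ip v1=0$ and $|v|_1\le CY$, such that for $1\le j\le J$,
\begin{equation}\label{eq:decomp}
 \|e_j\|\le C\Lambda Y,\qquad \|e_j-v-\theta_j(hA)w\|\le C\Lambda h^{1/2}Y .
\end{equation}
Moreover, for every $f\in H$,
\begin{equation}\label{eq:identity}
 \cE(v,f)-\ip v{Bf}=\E\sum_j\Bigl[h^{-1}\ip{w+e_j}{D_jf}+b_j\ip{e_j-v}{Bf}\Bigr].
\end{equation}
\end{lemma}
\begin{proof}
Write $\xi_j=b_jhAw+\sigma_j$ in $H^{-1}$. By \eqref{eq:balance},
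\begin{equation}\label{eq:sigma}
 \sigma_j(f)=\ip w{D_jf}+\ip{e_j}{(T_j-I)f}.
\end{equation}
Lemma~\ref{lem:kick} gives $|\sigma_j|_{-1}\le Ch(\|e_j\|+h^{\delta/2})$. The recursion for
$\nu_j$ reads
\[
 e_{j+1}=e^{-a_jhA}(e_j+\sigma_j)+\psi_j(hA)w .
\]
By \eqref{eq:smoothing}, \eqref{eq:thetaw} and Lemma~\ref{lem:mult}(i),
$\|e_{j+1}\|+h^{\delta/2}\le C\ell_j(\|e_j\|+h^{\delta/2})$. Induction gives the first bound in
\eqref{eq:decomp}, together with
\begin{equation}\label{eq:sigmabound}
 |\sigma_j|_{-1}\le Ch\,\ell_1\cdots\ell_{j-1}\,Y .
\end{equation}

Define $v=(hA)^{-1}\E\sum_j\sigma_j$, with mean zero. Then $|v|_1\le CY$ and
$h\,\cE(v,f)=\E\sum_j\sigma_j(f)$. Substituting \eqref{eq:sigma} and using $\E\bar b=1$ gives
\eqref{eq:identity}.

On the non-constant eigenfunctions of $A$, equation \eqref{eq:stationary} says that
\[
 u_1=\E\sum_j\bigl[(hA)^{-1}+k_j(hA)\bigr]\bigl(b_jhAw+\sigma_j\bigr).
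\]
Let $d_j=e_j-v-\theta_j(hA)w$. As $e_1$ has mean zero, the last display gives
$d_1=\E\sum_jk_j(hA)\sigma_j$. By \eqref{eq:smoothing}, \eqref{eq:sigmabound} and
Lemma~\ref{lem:mult}(i), $\|d_1\|\le Ch^{1/2}Y\,\E\Lambda$. Finally,
\[
 d_{j+1}=e^{-a_jhA}(d_j+\sigma_j)+(e^{-a_jhA}-I)v ,
\]
so $\|d_{j+1}\|\le\|d_j\|+(a_jh)^{-1/2}|\sigma_j|_{-1}+(a_jh)^{1/2}|v|_1$. This proves the second
bound in \eqref{eq:decomp}.
\end{proof}

\begin{lemma}[stability]\label{lem:stab}
For small $h$, $Y\le Ch^{\delta/2}$.
\end{lemma}
\begin{proof}
Suppose instead that $h^{\delta/2}=o(Y)$ along a sequence $h\to0$. By \eqref{eq:decomp},
\eqref{eq:thetaw} and Lemma~\ref{lem:mult}(i),
\[
 \E\|e_j-v\|\le C\bigl(h^{1/2}Y+h^{\delta/2}\bigr)=o(Y).
\]
Taking $j=1$ gives $\|v\|/Y\to1$, and $|v|_1/Y$ is bounded. By Lemma~\ref{lem:compact}, a
subsequence of $v/Y$ converges weakly in $H$ and strongly in $L^2(m)$. Its limit $v_*$ has norm
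one and mean zero.

Fix $f$ with $f'\in C_c^\infty((0,\infty))$. By \eqref{eq:kick} and Taylor's formula,
$\|D_jf\|_\infty=O(h^2)$. The right-hand side of \eqref{eq:identity} is therefore
$O(h(1+Y))+o(Y)=o(Y)$. Dividing by $Y$ and passing to the limit,
\[
 \int_0^\infty(v_*'+\beta G'v_*)\,f'\,m'\,dx=0 .
\]
Hence $v_*$ is a multiple of $e^{-\beta G}$ on $(0,\infty)$, and at the origin by continuity. Its
mean is zero, so $v_*=0$, a contradiction.

The argument also applies if $\mu$ varies in a compact subset of $(0,\infty)$ along the sequence.
The $L^2(m)$ norms are then uniformly equivalent, and we pass to a subsequence on which $\mu$
converges.
\end{proof}

\subsection{Proof of the expansion (Theorem~\ref{thm:main})}

\begin{proof}
By Lemma~\ref{lem:trunc}, it suffices to expand $\tilde\pi_h(\eta)-\pi(\eta)=\ip{e_1}{\hat\eta}$,
uniformly over $|\eta|\le1$.

\emph{Step 1: reduction to $v$.} By Lemma~\ref{lem:stab} and $\delta>1$, the second bound in
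\eqref{eq:decomp} is at most $C\Lambda h^{(1+\delta)/2}\le C\Lambda h$. With
Lemma~\ref{lem:mult}(ii), this gives $\ip{e_1}{\hat\eta}=\ip v{\hat\eta}+O(h)$. Take $f=g$ in
\eqref{eq:identity} and use \eqref{eq:poisson}:
\begin{equation}\label{eq:three}
 \ip v{\hat\eta}=h^{-1}\E\sum_j\ip w{D_jg}+h^{-1}\E\sum_j\ip{e_j}{D_jg}
 +\E\sum_jb_j\ip{e_j-v}{Bg}.
\end{equation}

\emph{Step 2: the transport terms.} By \eqref{eq:Dg}, the first term in \eqref{eq:three} equals
\[
 \Bigl(\E\sum_jb_j^2\Bigr)K_\star\hat\eta(0)\,h\lh+O(h).
\]
By \eqref{eq:Dg}, \eqref{eq:decomp} and Lemma~\ref{lem:stab}, the second is at most
$Ch^{-1}h^{\delta/2}h^{2-\delta/2}=Ch$ in modulus.

\emph{Step 3: the spectral term.} Since $\|Bg\|\le C$, the third term equals
$\ip{\Theta(hA)w}{Bg}+O(h)$ by \eqref{eq:decomp}. By Lemma~\ref{lem:mult}(i) and (iii), a fixed
positive multiple of $\Theta$ satisfies the hypotheses of Lemma~\ref{lem:spectral}. The third term
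is therefore $\vartheta K_\star\hat\eta(0)\,h\lh+O(h)$.

The two logarithmic coefficients add up to
\[
 \E\sum_jb_j^2+\vartheta=\tfrac12\E\sum_jb_j^2+\tfrac12\E(\bar a-\bar b)^2=\kappa .
\]
As $\hat\eta(0)=(\delta_0-\pi)(\eta)$, this proves \eqref{eq:main}.
\end{proof}

\end{document}
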